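\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{notation}{Notation}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\kLS}{\kappa_{\mathrm{LS}}}
\newcommand{\kS}{\kappa_{\mathrm{S}}}

\title[Least squares problems with integer coefficients]
{Worst-case condition numbers for least squares problems with integer coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a non-degenerate least squares problem with $m$ equations, $n$ unknowns ($m>n\ge 2$) and integer coefficients of absolute value at most $H$. Its textbook condition number is shown to be at most $55(m-n)^2n^nH^{2n+1}$. For all $m$ and $H$, explicit examples attain this bound within an absolute constant when $n=4(q+1)$ with $q$ an odd prime power, and within a factor $\exp(O(n^{0.525}\log n))$ for every $n$.

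The actual first-order sensitivity of the solution has a different worst case. For all such $m$, $n$ and $H$, it equals $H^{2n}\min(m^n,\,m^2n^nH)$ up to a factor $e^{O(n)}$.
\end{abstract}
\maketitle

\section{Introduction}

A problem with real coefficients may be arbitrarily ill-conditioned. Once the coefficients are integers of bounded size, there is a worst non-degenerate instance in each dimension. Its condition number indicates how much precision a backward stable algorithm may need on such input.

Malajovich~\cite{MAL} bounded this worst case from above for several problems of numerical analysis. For least squares with $m$ equations, $n$ unknowns and coefficients bounded by $H$, his Theorem~2 states the bound
\begin{equation}\label{old}
3\,n^{\frac n2+1}\,m^{n+\frac12}\,H^{2n+1}.
\end{equation}
We ask how far this can be improved. Three quantities are considered:
\begin{enumerate}
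\item The condition number of the $m\times n$ matrix.
\item The least squares condition number used in~\cite{MAL}.
\item The first-order sensitivity of the least squares solution, which the second quantity may overestimate.
\end{enumerate}

For the second quantity, the right order is $(m-n)^2n^nH^{2n+1}$. This is proved up to an absolute constant for infinitely many $n$, and up to a factor $e^{o(n)}$ for all $n$, uniformly in $m$ and $H$. Thus the exponent of $H$ in~\eqref{old} cannot be lowered, while the exponent of $m$ drops to $2$ and no further.

The third quantity is determined up to a factor $e^{O(n)}$, and it has two regimes. For fixed $n$, its worst case has order $m^2H^{2n+1}$ when $H\le m^{n-2}$, and order $m^nH^{2n}$ when $H\ge m^{n-2}$.

The closest earlier examples are square matrices. Alon and V\~u~\cite{AV}, extending a construction of H\aa stad~\cite{HASTAD} and answering a question of Graham and Sloane~\cite{GS}, found $0/1$ and $\pm1$ matrices with condition number $n^{(1/2+o(1))n}$. Very ill-conditioned integer matrices with large entries are constructed in~\cite{RUMP,NRO}. We know of no earlier examples matching an upper bound for integer least squares. There the residual, the solution and the extreme singular values have to be controlled together, and multiplying their separate worst cases gives the wrong answer.

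\section{Statement of main results}

\begin{notation}
Norms are $2$-norms, $A^*$ is the transpose of $A$, and $e_1,e_2,\dots$ are the canonical basis vectors. The \emph{height} of an integer matrix or vector is the largest absolute value of its entries, and $H$ is always a positive integer. A square integer matrix is \emph{unimodular} if its determinant is $\pm1$.

A \emph{Paley dimension} is a number $4(q+1)$ with $q$ an odd prime power. For $n\ge16$, let $n_0$ be the largest Paley dimension not exceeding $n$, and put
\[
\varphi(n)=(n_0-4)^{n_0/2}.
\]
For $n<16$ put $\varphi(n)=1$.
\end{notation}

We will see in Section~\ref{background} that
\begin{equation}\label{phi}
\begin{aligned}
\varphi(n)&\ge \tfrac1{10}\,n^{n/2} &&\text{if $n$ is a Paley dimension},\\
\varphi(n)&\ge n^{n/2}\exp\left(-O(n^{0.525}\log n)\right) &&\text{for all $n\ge2$}.
\end{aligned}
\end{equation}

\subsection{The condition number of the matrix}

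Let $A$ be an $m\times n$ matrix of rank $n$, with singular values $\sigma_1\ge\dots\ge\sigma_n>0$. Its condition number is $\kappa(A)=\sigma_1/\sigma_n$.

\begin{theorem}\label{th1}
Let $m\ge n\ge2$. As $A$ ranges over the $m\times n$ integer matrices of rank $n$ and height at most $H$,
\[
\sqrt{m-n+1}\;\varphi(n)H^n\le\max\kappa(A)\le4\sqrt{m-n+1}\;n^{n/2}H^n.
\]
\end{theorem}

This theorem mainly prepares the next two. For $m=n$ the upper bound is known~\cite{GEJ}. In Paley dimensions, the two bounds show that the estimate $n^{n/2+1}H^n$ of~\cite[Theorem~1]{MAL} can be improved by a factor of order $n$ and no more.

\subsection{Least squares}

Let $m>n\ge2$. An \emph{instance} is a pair $(A,b)$ with $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$, both of height at most $H$, such that $A$ has rank $n$ and $A^*b\ne0$. These are the non-degeneracy conditions of~\cite{MAL}.

Let $x$ minimize $\norm{Ax-b}$, so that $x\neq0$. Let $r=Ax-b$, and define $\theta\in[0,\pi/2)$ by $\tan\theta=\norm r/\norm{Ax}$. The condition number used in~\cite{MAL}, taken from~\cite[p.~117]{DEMMEL}, is
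\[
\kLS(A,b)=\frac{2\kappa(A)}{\cos\theta}+\kappa(A)^2\tan\theta.
\]

\begin{theorem}\label{th2}
Let $m>n\ge2$. As $(A,b)$ ranges over all instances,
\[
\tfrac12(m-n+1)^2\varphi(n)^2H^{2n+1}\le\max\kLS(A,b)\le55(m-n)^2n^nH^{2n+1}.
\]
In particular, if $n$ is a Paley dimension, the maximum is at least $\frac1{200}(m-n)^2n^nH^{2n+1}$.
\end{theorem}

\subsection{Sensitivity of the solution}

The number $\kLS$ only bounds the sensitivity of $x$ from above. A sharper expression is
\[
\kS(A,b)=\frac{\sigma_1}{\sigma_n}+\frac{\norm b}{\sigma_n\norm x}+\frac{\sigma_1\norm r}{\sigma_n^2\norm x}.
\]
See~\cite[Theorem~18.1]{TB}, and compare with~\cite{GW,GRATTON}. Within a factor $3$, this is the relative change of $x$ under the worst infinitesimal relative change of $A$ and $b$ (Proposition~\ref{sensitivity}). Since $\sigma_1\norm x\ge\norm{Ax}$, we have $\kS\le\kLS$.

\begin{theorem}\label{th3}
There is an absolute constant $c>0$ with the following property. Let $m>n\ge2$, and put
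\[
\Phi=H^{2n}\min\left(m^n,\ m^2n^nH\right).
\]
As $(A,b)$ ranges over all instances,
\[
c^n\,\Phi\le\max\kS(A,b)\le55\,\Phi.
\]
\end{theorem}

\section{Background material}\label{background}

Two published results are used without proof. The first provides conference matrices.

\begin{proposition}[Paley~\cite{PALEY}]\label{paley}
For every odd prime power $q$ there is a matrix $C$ of order $q+1$, with zero diagonal and entries $\pm1$ elsewhere, such that $C^*C=qI$ and $C^*=\pm C$. In particular, $C^4=q^2I$.
\end{proposition}

\begin{proposition}[Baker, Harman and Pintz~\cite{BHP}]\label{primes}
For all large $y$, the interval $[y-y^{0.525},y]$ contains a prime.
\end{proposition}

The function $(1-4/n)^{n/2}$ increases for $n>4$, and its value at $n=16$ is $(3/4)^8>1/10$. Hence $\varphi(n)\ge n_0^{n_0/2}/10$ for $n\ge16$. Proposition~\ref{primes} gives $n-n_0=O(n^{0.525})$, and~\eqref{phi} follows.

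The first inequality below is the device used in~\cite{GEJ}.

\begin{proposition}\label{amgm}
Let $n\ge2$ and $s_1^2+\dots+s_{n-1}^2\le nS$, and put $P=s_1^2\cdots s_{n-1}^2$. Then $s_1^2P\le4S^n$, and $TP\le(S+T/n)^n$ for every $T\ge0$.
\end{proposition}

\begin{proof}
Apply the arithmetic-geometric mean inequality to the $n$ numbers $s_1^2/2,\ s_1^2/2,\ s_2^2,\dots,s_{n-1}^2$, and then to $T,s_1^2,\dots,s_{n-1}^2$.
\end{proof}

The following standard fact explains the meaning of $\kS$.

\begin{proposition}\label{sensitivity}
Let $A$ and $b$ move with velocities satisfying $\|\dot A\|\le\norm A$ and $\|\dot b\|\le\norm b$. The largest possible value of $\norm{\dot x}/\norm x$ lies between $\kS/3$ and $\kS$.
\end{proposition}

\begin{proof}
Differentiating $A^*(Ax-b)=0$ gives
\[
\dot x=(A^*A)^{-1}A^*(\dot b-\dot Ax)-(A^*A)^{-1}\dot A^*r,
\]
which implies the upper bound. Let $u$ and $v$ be unit left and right singular vectors for $\sigma_n$. Then $u^*r=0$ and $A^*r=0$. The three terms of $\kS$ are therefore attained separately by $\dot A=\sigma_1ux^*/\norm x$, by $\dot b=\norm b u$ and, if $r\ne0$, by $\dot A=\sigma_1rv^*/\norm r$. In each case the other velocity is zero.
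\end{proof}

\section{Proof of Theorems}

Throughout this section, $k=m-n$.

\subsection{Proof of Theorem~\ref{th1}}

The identity plus $H$ times a nilpotent Jordan block is unimodular and has condition number about $H^n$. To gain the factor $n^{n/2}$, we write a Jordan block with weights $\sqrt{n-4}$ in an orthonormal basis in which its entries are $0$ and $\pm1$.

\begin{lemma}\label{nilpotent}
Let $n$ be a Paley dimension. There are an $n\times n$ matrix $N$ and a vector $f\ne0$, both with entries in $\{0,\pm1\}$, such that:
\begin{enumerate}
\item The diagonal of $N$ and the first coordinate of $f$ are zero.
\item The first row of $N$ has $n-4$ non-zero entries.
\item The vectors $N^if$, $0\le i<n$, are pairwise orthogonal and have norms $(n-4)^{i/2}\norm f$.
\item $N^n=0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{nilpotent}]
Write $n=4(q+1)$ and take $C$ from Proposition~\ref{paley}. Let $J$ be the shift of order $q+1$, so that $Je_i=e_{i+1}$ for $i\le q$ and $Je_{q+1}=0$. Set
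\[
N=\begin{bmatrix}
C&-C&C&C\\
C&-C&-C&-C\\
JC&JC&C&-C\\
-JC&-JC&C&-C
\end{bmatrix},
\qquad
f=\begin{bmatrix}0\\0\\e_1\\-e_1\end{bmatrix}.
\]
The entries lie in $\{0,\pm1\}$, and the first two properties are immediate. For $y\in\mathbb R^{q+1}$, define the column vectors
\begin{align*}
E_0(y)&=(0,0,y,-y),& E_1(y)&=(0,0,y,y),\\
E_2(y)&=(y,-y,0,0),& E_3(y)&=(y,y,0,0).
\end{align*}
Block multiplication gives
\[
NE_j(y)=2E_{j+1}(Cy)\quad(j=0,1,2),\qquad NE_3(y)=2E_0(JCy).
\]
Since $C^4=q^2I$, it follows that $N^4E_0(y)=16q^2E_0(Jy)$. Therefore $N^nf=0$, and
\[
N^{4i+j}f=(16q^2)^i\,2^j\,E_j(C^je_{i+1})\qquad(0\le i\le q,\ 0\le j\le3).
\]
The maps $E_j/\sqrt2$ are isometries with pairwise orthogonal images, and $C/\sqrt q$ is orthogonal. As $4q=n-4$, this proves the third property. The vectors $N^if$, $0\le i<n$, thus form a basis, and $N^n$ vanishes on it.
\end{proof}

\begin{lemma}\label{square}
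For $n\ge2$ there are a unimodular $n\times n$ matrix $U$ of height at most $H$, with first row $a$, and a real vector $z$ such that
\[
\norm{Uz}=1,\qquad az=0,\qquad\norm a\norm z\ge\varphi(n)H^n.
\]
Moreover, $U^{-1}$ has an entry of absolute value at least $n^{-3/2}\varphi(n)H^{n-1}$. This last assertion also holds for $n=1$, with $U=[1]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{square}]
Suppose first that $n$ is a Paley dimension, and put $U=I+HN$. This matrix is unimodular because $N$ is nilpotent. Its height is $H$ because $N$ has zero diagonal. Let
\[
z=\frac{U^{-1}f}{\norm f}=\frac1{\norm f}\sum_{i=0}^{n-1}(-HN)^if.
\]
The terms are orthogonal, so $\norm z\ge(H\sqrt{n-4})^{n-1}$. Also $\norm a\ge H\sqrt{n-4}$, and $az=0$ because the first coordinate of $f$ vanishes.

If $n>n_0\ge16$, take $N$ and $f$ in dimension $n_0$. Extend $N$ to $\mathbb R^n$ by $Ne_{n_0+1}=f$ and $Ne_{j+1}=e_j$ for $n_0<j<n$. The extension is nilpotent, with zero diagonal and entries in $\{0,\pm1\}$. Put $U=I+HN$ and $z=U^{-1}e_n$. The vectors $N^ie_n$ are orthogonal, so
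\[
\norm z\ge H^{n-1}(n_0-4)^{(n_0-1)/2},\qquad\norm a\ge H\sqrt{n_0-4},\qquad az=0.
\]

If $n<16$, let $U$ have $1$ on the diagonal, $H$ on the superdiagonal and $0$ elsewhere, and again take $z=U^{-1}e_n$.

The last assertion follows from $\norm a\le\sqrt nH$ and $\norm z\le\norm{U^{-1}}\le n\max|(U^{-1})_{ij}|$.
\end{proof}

For the upper bounds we attach a parameter $\tau$ to an integer matrix $A$ of rank $n$ and height at most $H$, with $k\ge1$. Reorder the rows so that the first $n$ of them form an invertible matrix $A_0$, and write
\[
A=MA_0,\qquad M=\begin{bmatrix}I\\Y\end{bmatrix},\qquad\delta=|\det A_0|.
\]
By Cramer's rule, $\delta Y$ has integer entries. Let $\rho$ be the largest norm of a row of $Y$, and set
\[
\tau=\delta\sqrt{1+\rho^2}\ge1.
\]

\begin{lemma}\label{upper}
With this notation, $\kappa(A)^2\le11\,k\,n^nH^{2n}\tau^{-2}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{upper}]
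Let $y$ be a row of $Y$ of norm $\rho$. Let $B$ be the submatrix of $A$ consisting of $A_0$ and the row $yA_0$, with singular values $s_1\ge\dots\ge s_n$. Put $P=s_1^2\cdots s_{n-1}^2$. Then
\[
Ps_n^2=\det(B^*B)=\delta^2\det(I+y^*y)=\tau^2.
\]
The matrix $A$ has $k-1$ further rows, each of squared norm at most $nH^2$. Hence $\sigma_n\ge s_n$ and $\sigma_1^2\le s_1^2+(k-1)nH^2$, so that
\[
\tau^2\kappa(A)^2\le s_1^2P+(k-1)\,nH^2P.
\]
Since $\sum s_i^2\le n(n+1)H^2$, Proposition~\ref{amgm} gives
\begin{align*}
s_1^2P&\le4(n+1)^nH^{2n}\le4e\,n^nH^{2n},\\
nH^2P&\le(n+2)^nH^{2n}\le e^2\,n^nH^{2n}.
\end{align*}
Both $4e$ and $e^2$ are less than $11$.
\end{proof}

\begin{proof}[End of the Proof of Theorem~\ref{th1}]
For $m>n$, the upper bound follows from Lemma~\ref{upper}. For $m=n$, Proposition~\ref{amgm} with $S=nH^2$ gives $\kappa(A)^2(\det A)^2\le4n^nH^{2n}$, and $|\det A|\ge1$.

For the lower bound, let $A$ be the matrix $U$ of Lemma~\ref{square} with $k$ further copies of its first row $a$ appended. Then $\sigma_1\ge\sqrt{k+1}\norm a$. Since $az=0$, we have $\norm{Az}=1$, and so $\sigma_n\le1/\norm z$.
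\end{proof}

\subsection{Proof of Theorem~\ref{th2}}

A large $\tau$ lowers the bound on $\kappa(A)$, but it allows $b$ to be closer to orthogonal to the image of $A$. The next lemma shows that these two effects cancel in $\kappa(A)^2\tan\theta$.

\begin{lemma}\label{angle}
Every instance satisfies $\tan\theta\le kH\tau^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{angle}]
The matrices $M$ and $A$ have the same image, and $r$ is orthogonal to it. Thus $\delta M^*Ax=\delta M^*b$. This is an integer vector, and it is non-zero because $A_0^*M^*b=A^*b\ne0$. Since $\norm M^2\le1+k\rho^2\le k(1+\rho^2)$, we obtain
\[
\norm{Ax}\ge\frac1{\delta\norm M}\ge\frac1{\tau\sqrt k}.
\]

Every non-zero entry of $Y$ has absolute value at least $1/\delta$. Therefore $Y$ has at most $k\delta^2\rho^2$ non-zero entries, and at most that many non-zero columns. If the $j$-th column of $Y$ is zero, then $e_j$ lies in the image of $A$. So we can cancel all those coordinates of $b$ by subtracting a vector of the image. At most $k+k\delta^2\rho^2\le k\tau^2$ coordinates remain, whence
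\[
\norm r\le H\tau\sqrt k.
\]
Dividing the two estimates proves the lemma.
\end{proof}

All of our examples use the following right-hand side.

\begin{lemma}\label{beta}
For $p\ge2$ there is a vector $\beta\in\mathbb Z^p$ of height at most $H$ whose coordinates add up to $1$, and whose distance to every constant vector is at least $H\sqrt p/2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{beta}]
Take $\beta=(1,H,-H,\dots,H,-H)$ for odd $p$. For even $p$, take $(H,1-H)$ followed by $p/2-1$ pairs $(H,-H)$. The squared distance from $\beta$ to the line of constant vectors is
\[
\norm\beta^2-\frac1p\ge(p-1)H^2-\frac12\ge\frac{pH^2}4.\qedhere
\]
\end{proof}

\begin{proof}[End of the Proof of Theorem~\ref{th2}]
We have $\kappa(A)\ge1$ and $1/\cos\theta\le1+\tan\theta$. Lemmas~\ref{angle} and~\ref{upper} then give
\[
\kLS\le(2+3\tan\theta)\,\kappa(A)^2\le5kH\tau^2\kappa(A)^2\le55k^2n^nH^{2n+1}.
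\]

For the lower bound, take the matrix $A$ from the proof of Theorem~\ref{th1}, in which the row $a$ occurs $p=k+1$ times. Its image consists of all vectors that are constant on those $p$ positions. Let $b$ equal $\beta$ on those positions and $0$ elsewhere. Then $Ax$ equals $1/p$ on those positions and $0$ elsewhere. Hence $\norm{Ax}=p^{-1/2}$ and $\norm r\ge H\sqrt p/2$, so $\tan\theta\ge pH/2$. It follows that
\[
\kLS\ge\kappa(A)^2\tan\theta\ge\tfrac12p^2\varphi(n)^2H^{2n+1}.
\]
The statement on Paley dimensions follows from~\eqref{phi}.
\end{proof}

\subsection{Proof of Theorem~\ref{th3}}

\begin{lemma}\label{second}
Every instance satisfies $\kS\le11\,m^nH^{2n}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{second}]
Put $P=\sigma_1^2\cdots\sigma_{n-1}^2$ and $S=mH^2$. Then $\sum\sigma_i^2\le nS$, so Proposition~\ref{amgm} gives $\sigma_1^2P\le4S^n$ and $SP\le eS^n$.

The number $P\sigma_n^2=\det(A^*A)$ is a positive integer. Thus $\kappa(A)\le\kappa(A)^2\le\sigma_1^2P\le4S^n$. By the normal equations, $\det(A^*A)\,x$ is a non-zero integer vector, so $1/\norm x\le P\sigma_n^2$. As $\norm r\le\norm b\le\sqrt S$, each of the last two terms of $\kS$ is at most
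\[
\frac{\sigma_1\sqrt S}{\sigma_n^2\norm x}\le\sigma_1\sqrt S\,P\le\frac{\sigma_1^2+S}2\,P\le\frac{4+e}2\,S^n.
\]
The three terms add up to at most $(8+e)S^n$.
\end{proof}

Together with $\kS\le\kLS$ and Theorem~\ref{th2}, this proves the upper bound of Theorem~\ref{th3}.

For the lower bound, $x$ has to be short although $A$ is almost singular. We will arrange that $x=e_1/D$ for a large integer $D$. The first example has $D=k+1$.

\begin{lemma}\label{first}
For all $m>n\ge2$ there is an instance with
\[
\kS\ge\frac{(k+1)^2}{2n^3}\,\varphi(n-1)^2H^{2n}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{first}]
By Lemma~\ref{square}, there is a unimodular matrix $V$ of order $n-1$ and height at most $H$ such that, for some $i$ and $j$,
\[
|(V^{-1})_{ij}|\ge n^{-3/2}\varphi(n-1)H^{n-2}.
\]
Put
\[
U=\begin{bmatrix}1&He_i^*\\0&V\end{bmatrix},\qquad z=U^{-1}e_{j+1}.
\]
The first coordinate of $z$ is $-H(V^{-1})_{ij}$. Append $k$ copies of the first row of $U$ to obtain $A$. Let $b$ equal $\beta$ on the $p=k+1$ positions of this row and $0$ elsewhere.

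As before, $Ax$ is $1/p$ on those positions and $0$ elsewhere. This vector is now $Ae_1/p$, so $x=e_1/p$. Moreover $\sigma_1\ge H\sqrt p$ and $\norm r\ge H\sqrt p/2$. Since $\norm{Az}=1$,
\[
1/\sigma_n\ge\norm z\ge n^{-3/2}\varphi(n-1)H^{n-1}.
\]
Insert these estimates in the third term of $\kS$.
\end{proof}

To make $D$ larger, we need to prescribe the first column of $U$.

\begin{lemma}\label{column}
Let $n\ge3$, let $L$ be a positive integer, and let $u=(1,u_2,\dots,u_{n-1},0)^*$ be an integer vector with $1\le u_2\le\dots\le u_{n-1}\le L$. There is a unimodular matrix $U$ of height at most $2L$ such that $Ue_1=u$, $|U_{n-1,n}|=L$ and
\[
\norm{U^{-1}e_n}\ge\tfrac12n^{-3/2}\varphi(n-2)L^{n-1}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{column}]
Take a unimodular matrix $V$ of order $n-2$ and height at most $L$ from Lemma~\ref{square}. Permuting the rows of $V$ and changing their signs has the same effect on the columns of $V^{-1}$. We may therefore assume that some row of $V^{-1}$, say the $i$-th, is non-negative and has last entry
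\[
\xi\ge n^{-3/2}\varphi(n-2)L^{n-3}.
\]
Let $v=(u_2,\dots,u_{n-1})^*$ and $w=\lfloor L/u_{n-1}\rfloor e_i$, and put
\[
B=\begin{bmatrix}1&0\\v&I\end{bmatrix}\begin{bmatrix}1&w^*\\0&V\end{bmatrix}
=\begin{bmatrix}1&w^*\\v&vw^*+V\end{bmatrix}.
\]
This matrix of order $n-1$ is unimodular, its height is at most $2L$, and
\[
(B^{-1})_{11}=1+w^*V^{-1}v\ge\lfloor L/u_{n-1}\rfloor\,\xi\,u_{n-1}\ge L\xi/2.
\]
Choose the sign in $g=L(e_1\pm e_{n-1})$ so that the first coordinate of $B^{-1}g$ is at least $L(B^{-1})_{11}$. Then
\[
U=\begin{bmatrix}B&g\\0&1\end{bmatrix}
\]
has the required properties, because $U^{-1}e_n=(-B^{-1}g,1)$.
\end{proof}

\begin{proof}[End of the Proof of Theorem~\ref{th3}]
Write $X\gtrsim X'$ if $X\ge c^nX'$ for some absolute constant $c>0$. By~\eqref{phi}, $\varphi(n-1)\gtrsim n^{n/2}$, and $\varphi(n-2)\gtrsim n^{n/2}$ for $n\ge3$.

Since $k+1\ge m/n$, Lemma~\ref{first} provides an instance with $\kS\gtrsim m^2n^nH^{2n}$. This is $\gtrsim\Phi$ if $n=2$, if $m<6n$, or if $H<3^n$. So assume from now on that
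\[
n\ge3,\qquad m\ge6n,\qquad H\ge3^n.
\]

Let $L=\lfloor H/4\rfloor\ge H/8$. Let $t$ be the largest integer with $t\le m/(2n)$ and $t^{n-2}\le L$. Our assumptions give $t\ge3$. Define
\[
u_0=0,\qquad u_1=1,\qquad u_{i+1}=tu_i-u_{i-1}\quad(1\le i\le n-2).
\]
By induction, $(t-1)u_i\le u_{i+1}\le tu_i$ for $1\le i\le n-2$. Hence the $u_i$ increase and $u_{n-1}\le L$. Since $t-1\ge(t+1)/2$ and $t$ is maximal,
\begin{equation}\label{ulast}
u_{n-1}\ge\left(\frac{t+1}2\right)^{n-2}\gtrsim\min\left((m/n)^{n-2},\,H\right).
\end{equation}
Let $U$ be given by Lemma~\ref{column} for $u=(u_1,\dots,u_{n-1},0)^*$.

Put $p=m-(n-2)(t-1)-2$, so that $p\ge m-nt\ge m/2$. Let $R$ be the matrix with $n$ columns and the following rows:
\[
\begin{array}{lll}
e_i^*-e_{i+1}^*&\text{once,}&\text{for }1\le i\le n-2;\\
e_1^*&t-1\text{ times;}&\\
e_i^*&t-2\text{ times,}&\text{for }2\le i\le n-2;\\
e_{n-1}^*&p\text{ times;}&\\
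e_n^*&\text{once.}&
\end{array}
\]
It has $m$ rows and rank $n$. Set $A=RU$, which has rank $n$ and height at most $4L\le H$. Let $b$ equal $\beta$ on the $p$ positions of the row $e_{n-1}^*$ and $0$ elsewhere. Then $R^*b=e_{n-1}$, so $(A,b)$ is an instance.

The matrix $R^*R$ has diagonal $(t,\dots,t,p+1,1)$. Its entries $(i,i+1)$ and $(i+1,i)$ are $-1$ for $i\le n-2$, and all other entries vanish. The recurrence for $u_i$ therefore gives
\[
R^*Ru=De_{n-1},\qquad D=(p+1)u_{n-1}-u_{n-2}\ge pu_{n-1}.
\]
The normal equations reduce to $R^*R\,Ux=e_{n-1}$. Thus $Ux=u/D$, that is, $x=e_1/D$.

The vector $Ax$ is constant on the $p$ positions where $b$ equals $\beta$, so $\norm r\ge H\sqrt p/2$. The last column of $A$ has entries $\pm L$ in those positions, so $\sigma_1\ge L\sqrt p$. Finally $AU^{-1}e_n=Re_n$ is a unit vector, so
\[
1/\sigma_n\ge\norm{U^{-1}e_n}\gtrsim n^{n/2}H^{n-1}.
\]
With~\eqref{ulast}, these estimates give
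\[
\kS\ge\frac{\sigma_1\norm r D}{\sigma_n^2}
\gtrsim m^2n^nH^{2n}\min\left((m/n)^{n-2},\,H\right)\ge\Phi.\qedhere
\]
\end{proof}

\section{Further comments}

The proof of~\eqref{old} in the arXiv version of~\cite{MAL} computes $\cos\theta$ with $\norm{A^*Ax}$ in place of $\norm{Ax}$, and deduces $\tan\theta\le H\sqrt m$. That intermediate bound fails for large $m$, since the instance in the proof of Theorem~\ref{th2} has $\tan\theta\ge(m-n+1)H/2$. Lemma~\ref{angle} replaces it.

\medskip

In~\cite{MAL} the size of a real input is measured through the logarithm of its condition number. On that scale, Theorem~\ref{th3} says that the worst case of $\log\kS$ is
\[
2n\log H+\min\left(n\log m,\ n\log n+2\log m+\log H\right)+O(n).
\]
For bounded $H$ and $m\ge2n$, Lemma~\ref{first} and Theorem~\ref{th2} reduce the error term to $o(n)$. We do not know whether this can be done for all $m$ and $H$.

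\medskip

Outside the Paley dimensions, Theorems~\ref{th1} and~\ref{th2} leave a subexponential gap in $n$. This gap is tied to Hadamard's maximal determinant problem. If $\mathcal D(n)$ is the largest determinant of a $\pm1$ matrix of order $n$, then Cramer's rule gives $\kappa(A)\le n^2\mathcal D(n-1)H^n$ for every invertible integer matrix $A$ of order $n$ and height at most $H$. Any lower bound in Theorem~\ref{th1} for $m=n$ therefore implies one for $\mathcal D(n-1)$. See~\cite{BOS} for lower bounds on that function.

\end{document}
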